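# The Share of Monopoly Profit Guaranteed to a Randomizing Leader with No Cost Disadvantage

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the Beresnev–Suslov model, in which a leader and a follower choose kinds of products and prices, pay fixed costs, and compete for consumers with arbitrary preference orders. We let the leader commit to a lottery over product lines; the follower sees the lottery but not its outcome. We assume that the leader can offer every product of the follower at no greater fixed cost. Then the optimal expected profit of the leader lies between $M\gamma^{1/3}/(800\rho)$ and $M$. Here $M$ is the monopoly profit, $\gamma$ is the ratio of the monopolist's profit to its income, and $\rho$ is the largest factor by which the income from a consumer can fall when he switches to a product he prefers. The exponent $1/3$ is best possible for $\rho=1$, and the order $1/\rho$ is best possible for $\gamma=1/4$. Without randomization the leader may earn nothing. A lottery attaining the lower bound is found by solving polynomially many single-level facility location problems. For consumers with bounded quasilinear utilities and fixed costs independent of prices, we also obtain a lower bound that does not depend on the price step.

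**Key words:** market competition, competitive facility location, bilevel programming, mixed strategy, monopoly profit, guaranteed accuracy

## INTRODUCTION

The article [1] describes competition in kinds of products and prices as a Stackelberg game. The leader chooses a product line, the follower answers with a line of its own, and every consumer buys the available product that he likes best. The approach of [1] is to bound the leader's profit from above by a single-level facility location problem and then to search for a decision whose profit is close to this bound. Two questions arise. How much can the leader be sure to earn? How far can a single-level bound be from the optimum?

Upper bounds and local search algorithms were constructed in [1–3], without a priori estimates of accuracy. The problem is hard for the second level of the polynomial hierarchy [4]. There is also an economic obstacle. A follower who sees the leader's line can answer each product with a slightly better one. Even when the companies are identical and fixed costs are negligible compared with the market, the leader may earn nothing (Example 1 below).

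We show that this obstacle disappears if the leader may draw its line at random. Commitment to mixed strategies is a standard notion [5, 6]. With favorable tie-breaking it yields at least the payoff of any Nash equilibrium [6]. This gives no guarantee here, since competition in fixed costs can dissipate the entire equilibrium profit, as in the all-pay auction [7].

Constant shares of the monopoly revenue are known for single-product sellers without fixed costs. They are obtained for Bertrand and logit pricing in [8]; see also [9] for sellers who compete in randomized mechanisms. For arbitrary preference orders, the closest results concern stable lotteries over committees [10, 11]. Read as statements about markets with a single price, they deter entry at a cost roughly equal to the whole income of the market. They therefore secure a share of the profit only for a leader with lower costs.

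Our main result needs no cost advantage. Suppose that the leader can offer every product of the follower at no greater fixed cost. Then its optimal expected profit $V$ satisfies

$$\frac{M}{\rho}\max\Big\{\frac{\gamma}{202},\ \frac{\gamma^{1/3}}{800}\Big\}\le V\le M,$$

with $M$, $\gamma$, and $\rho$ as in the abstract. Thus, if the price range is bounded and the monopolist keeps a fixed part of its income as profit, one facility location problem determines $V$ up to a constant factor. This factor does not depend on the preferences or on the numbers of products and consumers. For $\rho=1$, the worst-case share $V/M$ has exact order $\gamma^{1/3}$.

The proof uses lotteries that are minimax for the leader's profit minus a multiple of the follower's profit. If all of them earn little, then the follower has a lottery whose independent copies hardly reduce each other's profit. Such a lottery rarely reaches any given consumer, so it cannot do much harm to the monopoly line. This leads to a contradiction. The device of answering a lottery with its own independent copies comes from [10, 11]. Describing a lottery by its quantiles in each preference order is also used in [12], and relative profit as an objective goes back at least to [13].

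Section 1 states the model, and Section 2 proves the lower bound. Section 3 gives the algorithm. Section 4 treats arbitrarily fine price grids under quasilinear utilities. Section 5 contains examples showing the sharpness of the bound.

## 1. THE MATHEMATICAL MODEL

Let $I$ be a set of $m$ *types*, a type being a kind of product together with a price. Let $J$ be a set of $n$ consumers. Consumer $j$ has a set $A_j\subseteq I$ of admissible types, linearly ordered by $\succ_j$, and never buys other types. If he buys $i\in A_j$, the seller receives the *income* $p_{ij}>0$, net of unit expenses. The numbers $p_{ij}$ are arbitrary. We add the symbol $0$, meaning no purchase, at the bottom of each order and put $p_{0j}=0$.

A *line* is a set of types. For a line $X$, let $i_j(X)$ be the best element of $(X\cap A_j)\cup\{0\}$, and let $p_j(X)=p_{i_j(X)j}$.

The leader offers types from $I_L$ at fixed costs $f_i\ge0$. The follower offers types from $I_F$ at fixed costs $g_i$. We write $f(X)$ and $g(Z)$ for the total costs of lines. Unless stated otherwise, we assume that

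$$I_F\subseteq I_L=I,\qquad f_i\le g_i,\quad i\in I_F. \tag{1}$$

In particular, the companies may be identical. If the leader offers $X\subseteq I$ and the follower offers $Z\subseteq I_F$, their profits are

$$L(X,Z)=\sum_{j\,\mid\, i_j(X)\succeq_j i_j(Z)}p_j(X)-f(X),\qquad F(X,Z)=\sum_{j\,\mid\, i_j(Z)\succ_j i_j(X)}p_j(Z)-g(Z).$$

The follower gains nothing by duplicating a type of the leader, which agrees with the exclusion of duplicates in [1].

A *lottery* is a probability distribution on the lines of a company. We extend $L$, $F$, and other functions of lines to lotteries by taking expectations over independent draws. The leader announces a lottery $\mu$, and the follower chooses its line before the outcome is known. Put

$$F^*(\mu)=\max_Z F(\mu,Z),$$

and let $O(\mu)$ be the set of maximizers. The empty line shows that $F^*(\mu)\ge0$. As in [1], the follower is noncooperative, so the leader's problem is to find

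$$V=\sup_\mu V(\mu),\qquad V(\mu)=\min_{Z\in O(\mu)}L(\mu,Z). \tag{2}$$

If $\mu$ must be concentrated on one line, this is the problem of [1].

The income and the profit of a monopolist offering $X$ are

$$R(X)=\sum_{j\in J}p_j(X),\qquad M(X)=R(X)-f(X).$$

Computing $M=\max_X M(X)$ is a facility location problem with consumer preferences [14]. By (1),

$$L(X,Z)+F(X,Z)=R(X\cup Z)-f(X)-g(Z)\le M(X\cup Z). \tag{3}$$

Together with $F^*(\mu)\ge0$, this gives $V\le M$.

For $M(X)>0$, define the *margin* $\gamma(X)=M(X)/R(X)\in(0,1]$. Let $\rho\ge1$ be the least number such that

$$p_{kj}\le\rho\,p_{ij}\quad\text{whenever } i,k\in A_j,\ i\succ_j k. \tag{4}$$

We have $\rho=1$ if a preferred type never brings less income, for instance if $p_{ij}$ depends only on $j$. If each consumer buys the same quantity of any admissible type, then $\rho$ is at most the ratio of the highest markup to the lowest.

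## 2. A LOWER BOUND FOR THE OPTIMAL VALUE OF (2)

For $\beta\ge1$, consider the finite zero-sum game with payoff $L-\beta F$. Let $\Psi(\beta)$ be its value, and let $\mu_\beta$ be any optimal lottery of the leader. Put

$$B(\beta)=\Psi(\beta)+\beta F^*(\mu_\beta).$$

Since $L(\mu_\beta,Z)\ge\Psi(\beta)+\beta F(\mu_\beta,Z)$ for all $Z$, we have

$$\Psi(\beta)\le B(\beta)\le V(\mu_\beta)\le V. \tag{5}$$

We will show that one of three numbers $B(\beta)$ is large.

Fix a lottery $\nu$ of the follower. Let $Z_1,Z_2,\dots$ be independent draws from $\nu$, and put $Z^k=Z_1\cup\dots\cup Z_k$ and $Z^0=\emptyset$.

For each consumer $j$, divide $[0,1)$ into consecutive half-open intervals indexed by $i\in A_j\cup\{0\}$, from the best element to the worst. The interval of $i$ has length $\Pr\{i_j(Z_1)=i\}$. Put $P_j(t)=p_{ij}$ on this interval, and let

$$\tau_j(X)=\Pr\{i_j(Z_1)\succ_j i_j(X)\}$$

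for a fixed line $X$. The element at position $t$ is preferred to $i_j(X)$ exactly when $t<\tau_j(X)$.

Now let $X$ be drawn from a lottery $\mu$, independently of $Z_1,Z_2,\dots$. For $k\ge1$, define

$$\pi_k(\mu)=\mathbf E\sum_{j\in J}\int_0^{\tau_j(X)}P_j(t)(1-t)^{k-1}\,dt-g(\nu). \tag{6}$$

This is the profit per copy when $k$ copies of $\nu$ compete with $\mu$ and with each other. For the empty line we write $\pi_k(\emptyset)$. In that case the integrals may be taken over $[0,1)$, because $P_j$ vanishes beyond $\tau_j(\emptyset)$.

**Lemma 1.** *For all $\mu$, $\nu$, $k\ge1$, and $\beta\ge1$,*

$$\mathbf E\,F(X,Z^k)\ge k\pi_k(\mu), \tag{7}$$

$$\mathbf E\,(L-\beta F)(X\cup Z^{k-1},Z_k)\ge\mathbf E\,L(X,Z^k)+(k-1-\beta)\pi_k(\mu). \tag{8}$$

*Moreover, $\Psi(1)\ge0$.*

*Proof.* The element $i_j(Z^k)$ is distributed as the element at the least of $k$ independent uniform points of $[0,1)$. That point has density $k(1-t)^{k-1}$. Hence the expected income of $Z^k$ against $X$ equals $S=k(\pi_k(\mu)+g(\nu))$. Since $\mathbf E\,g(Z^k)\le kg(\nu)$, we obtain (7).

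Consider the income of each $Z_l$, $l\le k$, against the union of $X$ and the other $k-1$ copies. A consumer contributes to at most one of these $k$ incomes. If he does, he contributes the same amount to the income of $Z^k$ against $X$. By symmetry, each of the $k$ incomes has expectation at most $S/k$. Thus

$$\mathbf E\,F(X\cup Z^{k-1},Z_k)\le\pi_k(\mu).$$

On the other hand, the equality in (3) and condition (1) give

$$\mathbf E\,(L+F)(X\cup Z^{k-1},Z_k)\ge\mathbf E\,[R(X\cup Z^k)-f(X)]-kg(\nu)=\mathbf E\,L(X,Z^k)+k\pi_k(\mu).$$

Subtracting $1+\beta$ times the former inequality from the latter proves (8).

For $X=\emptyset$, $k=2$, and $\beta=1$, inequality (8) reads $(L-F)(\nu,\nu)\ge0$. As $\nu$ is arbitrary, the minimax theorem yields $\Psi(1)\ge0$. □

Consequently,

$$L(\mu_1,Z)\ge F(\mu_1,Z)\ \text{ for all }Z,\qquad F^*(\mu_1)\le B(1). \tag{9}$$

The next lemma is the main step. For an integer $r\ge1$ and $y,t\in[0,1]$, put

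$$\kappa(y)=(1-y)^5-\max\{0,1-10y\},\qquad \omega_r(t)=r(1-t)^{r-1}\kappa\big(1-(1-t)^r\big).$$

Bernoulli's inequality gives $\kappa(y)\ge5y$ for $y\le1/10$, and $\kappa(y)=(1-y)^5$ for $y\ge1/10$. In particular, $\omega_r\ge0$.

**Lemma 2.** *Let $\beta=5r-1$ and $v\ge B(1)$. Suppose that a lottery $\nu$ satisfies*

$$L(X,\nu)-\beta F(X,\nu)\le v\quad\text{for all }X\subseteq I. \tag{10}$$

*Then*

$$r\pi_r(\mu_1)\le v,\qquad r\pi_{2r}(\mu_1)\ge-v,\qquad r\pi_{6r}(\emptyset)\le v, \tag{11}$$

*and*

$$\sum_{j\in J}\int_0^1P_j(t)\,\omega_r(t)\,dt\le20v. \tag{12}$$

*Proof.* The first inequality in (11) follows from (7) and $F^*(\mu_1)\le v$.

The line $X\cup Z^{k-1}$ is independent of $Z_k$. Hence (10) shows that the left side of (8) never exceeds $v$. Take $\mu=\mu_1$. By (9) and (7), we have $\mathbf E\,L(X,Z^k)\ge k\pi_k(\mu_1)$, and so

$$v\ge(2k-1-\beta)\pi_k(\mu_1).$$

For $k=2r$ the coefficient equals $-r$, which proves the second inequality. The third is (8) with $X=\emptyset$ and $k=6r$.

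It follows from (11) that

$$r\big[\pi_{6r}(\emptyset)+9\pi_r(\mu_1)-10\pi_{2r}(\mu_1)\big]\le20v.$$

Substitute (6) into the left side. The terms $g(\nu)$ cancel. With $y=1-(1-t)^r$, the coefficient of $P_j(t)$ under the integral is

$$r(1-t)^{r-1}\Big[(1-y)^5+(10y-1)\Pr_{X\sim\mu_1}\{t<\tau_j(X)\}\Big].$$

This is at least $\omega_r(t)$, and (12) follows. □

Put $\theta(q)=1-(1-q)^{5r}$ for $q\in[0,1]$.

**Lemma 3.** *Under the assumptions of Lemma 2, let finitely many numbers $\alpha_{jl}\ge0$ and $q_{jl}\in[0,1]$ satisfy*

$$\sum_{l\,\mid\, t<q_{jl}}\alpha_{jl}\le\rho P_j(t),\qquad j\in J,\ t\in[0,1).$$

*Then $\sum_{j,l}\alpha_{jl}\,\theta(q_{jl})^2\le200\rho v$.*

*Proof.* We first check that

$$10\int_0^y\kappa(s)\,ds\ge\big(1-(1-y)^5\big)^2,\qquad y\in[0,1]. \tag{13}$$

For $y\le1/10$, the left side is at least $25y^2$ and the right side is at most $25y^2$. For $y\ge1/10$, put $z=(1-y)^5\le0.6$. The left side equals $\frac76-\frac53(1-y)^6\ge\frac76-\frac53z$. So the difference of the two sides is at least $\frac16+\frac z3-z^2$. This concave function is positive at $0$ and at $0.6$, which proves (13).

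The substitution $y=1-(1-q)^r$ turns (13) into $\theta(q)^2\le10\int_0^q\omega_r(t)\,dt$. Multiply this inequality at $q=q_{jl}$ by $\alpha_{jl}$, sum, and apply (12). □

**Theorem 1.** *Assume (1). Let $X$ be any line with $M(X)>0$. Put $\gamma=\gamma(X)$ and $r_0=\lceil\gamma^{-1/3}/5\rceil$. Then*

$$M\ge V\ge\max\{B(1),B(4),B(5r_0-1)\}\ge\frac{M(X)}{\rho}\max\Big\{\frac{\gamma}{202},\ \frac{\gamma^{1/3}}{800}\Big\}. \tag{14}$$

*Proof.* The first two inequalities were shown in (3) and (5). Let $v=\max\{B(1),B(4),B(5r_0-1)\}$ and $D=200\rho v$.

Take $r\in\{1,r_0\}$ and $\beta=5r-1$. Since $\Psi(\beta)\le v$, the minimax theorem provides a lottery $\nu$ satisfying (10). Write $\tau_j=\tau_j(X)$. By (4), we have $p_j(X)\le\rho P_j(t)$ for $t<\tau_j$. Lemma 3 and the Cauchy–Schwarz inequality therefore give

$$\sum_jp_j(X)\theta(\tau_j)^2\le D,\qquad\sum_jp_j(X)\theta(\tau_j)\le\sqrt{D\,R(X)}. \tag{15}$$

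*The linear bound.* Take $r=1$, and apply (8) to the fixed line $X$ with $k=5$. The coefficient $k-1-\beta$ vanishes, and $Z^5$ takes consumer $j$ from $X$ with probability $\theta(\tau_j)$. Hence

$$v\ge M(X)-\sqrt{D\,R(X)}.$$

If $v\ge M(X)$, the theorem holds. Otherwise, squaring gives

$$M(X)^2\le D\,R(X)+2vM(X)\le202\rho vR(X).$$

Thus $v\ge M(X)\gamma/(202\rho)$.

*The cube root bound.* Put $\eta=\gamma^{-1/3}$. If $\eta<5/3$, then $\gamma/202\ge\gamma^{1/3}/800$ and we are done. Suppose that $\eta\ge5/3$, and take $r=r_0$. We estimate both terms of (10) for the line $X$.

First, $q=1-(1-\theta(q))^{1/(5r)}$. As a power series in $\theta(q)$, the right side has no constant term and has nonnegative coefficients with sum $1$. Its linear coefficient is $1/(5r)$. Hence $q\le\theta(q)/(5r)+\theta(q)^2$. By (15),

$$L(X,\nu)=M(X)-\sum_jp_j(X)\tau_j\ge M(X)-\frac{\sqrt{D\,R(X)}}{5r}-D. \tag{16}$$

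Second, put $\bar P_j(t)=\max_{t'\ge t}P_j(t')$. By (4), $P_j\le\bar P_j\le\rho P_j$. Since $\bar P_j$ is a nonnegative nonincreasing step function, it has the form $\sum_{l\mid t<q_{jl}}\alpha_{jl}$ with $\alpha_{jl}\ge0$. For $s=(1-q)^r$ we have

$$\int_0^q\big(1-(1-t)^{6r-1}\big)\,dt\le q(1-s^6)\le(1-s)(1-s^6)\le(1-s^5)^2=\theta(q)^2.$$

The last inequality holds because $1+s+\dots+s^5\le(1+s+\dots+s^4)^2$. Lemma 3 now gives

$$\pi_1(\emptyset)-\pi_{6r}(\emptyset)\le\sum_j\int_0^1\bar P_j(t)\big(1-(1-t)^{6r-1}\big)\,dt\le D.$$

Together with (11), this implies

$$F(X,\nu)\le F(\emptyset,\nu)=\pi_1(\emptyset)\le v/r+D. \tag{17}$$

Substituting (16) and (17) into (10), we obtain

$$M(X)\le6v+5rD+\frac{\sqrt{D\,R(X)}}{5r}.$$

Here $6v\le0.03D$ and $R(X)=\eta^3M(X)$. The number $\lambda=5r/\eta$ lies in $[1,3]$. If $D\le M(X)/(4\eta)$, division by $M(X)$ would give

$$1\le0.01+\frac\lambda4+\frac1{2\lambda}\le0.01+\frac{11}{12},$$

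which is false. Hence $D>M(X)/(4\eta)$, that is, $v>M(X)\gamma^{1/3}/(800\rho)$. □

The proof uses only subadditivity of the costs. Theorem 1 therefore remains true for nonnegative subadditive set functions $f\le g$ vanishing on $\emptyset$. This covers, for example, a fixed cost shared by all price variants of one kind.

The guarantee also survives errors of the follower. If $F(\mu_\beta,\nu)\ge F^*(\mu_\beta)-\varepsilon$, then $L(\mu_\beta,\nu)\ge B(\beta)-\beta\varepsilon$. In particular, suppose that the market is repeated, the leader draws from $\mu_\beta$ independently each season, and the follower sees only past draws. If the follower's expected average regret relative to its best fixed line tends to zero, then the leader's expected average profit is at least $B(\beta)-o(1)$.

## 3. AN ALGORITHM FOR CONSTRUCTING THE LOTTERY

Associate with a line $X$ the $(0,1)$-vector $x=((x_i),(x_{ij}))$, where $x_i=1$ if $i\in X$, and $x_{ij}=1$ if $i=i_j(X)$. By the *single-level problem* we mean the maximization of a linear function of $x$, with arbitrary rational coefficients, over the lines of one company. This is a facility location problem with consumer preferences. It is NP-hard, and it includes the follower's problem and the monopolist's problem.

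We use two results for rational polyhedra with a given bound on the encoding length of their defining inequalities [15, Theorems 6.4.9 and 6.5.11]. First, linear optimization and separation reduce to each other in polynomial time. Second, given either oracle, a rational point of a polytope can be written in polynomial time as a convex combination of affinely independent vertices. For a similar treatment of zero-sum games with bilinear payoffs, see [16].

**Theorem 2.** *Assume (1), and let the data be rational with $M>0$. With an oracle for the single-level problem, one can find in polynomial time an optimal monopoly line $X$ and a lottery $\mu$ on at most $m(n+1)+1$ lines such that $V(\mu)$ is at least the right side of (14). In particular,*

$$V(\mu)\ge\frac{\gamma(X)^{1/3}}{800\rho}\,V.$$

*Proof.* One oracle call gives $X$, and hence the integer $r_0$, whose encoding length is polynomial. It suffices to compute $\mu_\beta$ and $B(\beta)$ for $\beta=1,4,5r_0-1$ and to return the lottery with the largest $B(\beta)$.

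If $x$ and $z$ are the vectors of two lines, then $L-\beta F$ equals

$$G(x,z)=\sum_{j\in J}\sum_{i\in A_j}p_{ij}\Big[x_{ij}\Big(1-\sum_{k\succ_ji}z_{kj}\Big)-\beta z_{ij}\Big(1-\sum_{k\succeq_ji}x_{kj}\Big)\Big]-\sum_{i\in I}f_ix_i+\beta\sum_{i\in I_F}g_iz_i.$$

This function is affine in each argument. Let $Q$ be the convex hull of the vectors of the leader's lines. Then

$$\Psi(\beta)=\max\{\psi\mid x\in Q,\ \ \psi\le G(x,z)\text{ for the vector $z$ of every line of the follower}\}.$$

The oracle optimizes over the $(0,1)$-polytope $Q$, so we can separate over $Q$. The remaining constraints are separated by one oracle call that minimizes $G(x,\cdot)$. All defining inequalities have polynomial encoding length. Hence this linear program is solved in polynomial time.

Decomposing the optimal $x$ into vertices of $Q$ gives $\mu_\beta$, supported on at most $m(n+1)+1$ lines. One more call gives $F^*(\mu_\beta)$, and thus $B(\beta)$. □

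## 4. MARKETS WITH AN ARBITRARILY FINE PRICE GRID

If prices may approach unit expenses, $\rho$ is unbounded. Example 3 shows that for arbitrary orders the share of the leader can then tend to zero. We now show that this cannot happen for consumers with bounded quasilinear utilities, provided that the monopoly profit per unit of demand stays bounded away from zero.

Call a market *quasilinear* if it has the following form.

- The types are all pairs $(h,c)$, where $h$ is a kind and $c\in\{1/T,2/T,\dots,1\}$ is a markup. A company that can offer a kind can offer it at every markup, with a fixed cost independent of the markup.
- Consumer $j$ has demand $d_j>0$, with $\sum_jd_j=1$. His value for a unit of kind $h$, net of unit expenses, is $u_{hj}\le1$.
- The type $(h,c)$ is admissible for $j$ if $u_{hj}\ge c$, and it brings the income $d_jc$. Types are ordered by the surplus $u_{hj}-c$, with ties resolved by a fixed order of kinds.

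The simplest case is Bertrand competition, with one kind, one consumer of value $1$, and no fixed costs. There $M=1$, while a leader without randomization earns $1/T$.

**Lemma 4.** *In a quasilinear market, let the assumptions of Lemma 2 hold with $r=1$ and $v>0$. Then*

$$g(\nu)\le v+3\sqrt v,\qquad R(\nu)\le22v^{1/6}.$$

*Proof.* Let $X$ be drawn from $\mu_1$. By (6) and (11),

$$\mathbf E\sum_j\int_0^{\tau_j(X)}tP_j(t)\,dt=\pi_1(\mu_1)-\pi_2(\mu_1)\le2v.$$

We have $P_j\le d_j$. Treating $t<\sqrt v$ and $t\ge\sqrt v$ separately, we get

$$\mathbf E\sum_j\int_0^{\tau_j(X)}P_j(t)\,dt\le3\sqrt v.$$

Now $\pi_2(\mu_1)\ge-v$ gives the first claim.

For the second, put $s=v^{1/6}$. We have $\omega_1(t)=\kappa(t)\ge s^5$ whenever $s\le t\le1-s$. The other points of $[0,1)$ have measure at most $2s$. By (12),

$$R(\nu)=\sum_j\int_0^1P_j(t)\,dt\le2s+20v/s^5=22v^{1/6}.\qquad\square$$

**Lemma 5.** *In a quasilinear market satisfying (1) with $M>0$, let $\sigma$ be any lottery of the follower, and put $v'=V+4g(\sigma)$. Then*

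$$R(\sigma)\le v'/4+22(v')^{1/6}.$$

*Proof.* Consider the zero-sum game with payoff $L(X,Z)-4F(X,Z)+4F(X,\sigma)$. For $Z\in O(\mu)$ we have $F(\mu,Z)\ge F(\mu,\sigma)$, so the value of this game is at most $V$. Hence some lottery $\nu'$ satisfies

$$L(X,\nu')-4F(X,\nu')+4F(X,\sigma)\le V\quad\text{for all }X. \tag{18}$$

Since $F(X,\sigma)\ge-g(\sigma)$, the lottery $\nu'$ satisfies (10) with $r=1$ and $v=v'$. Also $v'\ge V\ge B(1)$, and $V>0$ by Theorem 1. Lemma 4 gives $R(\nu')\le22(v')^{1/6}$. Finally, (18) with $X=\emptyset$ gives $R(\sigma)\le g(\sigma)+V/4+R(\nu')$. □

**Theorem 3.** *There is an absolute constant $c_0>0$ such that $V\ge c_0M^{24}$ in every quasilinear market satisfying (1), for any $T$ and any numbers of kinds and consumers.*

*Proof.* We may assume that $M>0$, so that $0<V\le M\le1$. Let $X$ be an optimal monopoly line. If $T<2/M$, then $\rho\le T$ and $\gamma(X)\ge M$, and Theorem 1 gives $V\ge M^3/404$.

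Otherwise, the markup $\delta=\lfloor TM/2\rfloor/T$ lies in $[M/4,M/2]$. By (5) and the minimax theorem, some $\nu$ satisfies (10) with $r=1$ and $v=V$. Obtain $\sigma$ from $\nu$ by replacing every markup with $\delta$. Lemma 4 gives

$$g(\sigma)\le g(\nu)\le4\sqrt V,\qquad R(\nu)\le22V^{1/6}.$$

Then $v'\le17\sqrt V$ in Lemma 5, and so $R(\sigma)\le40V^{1/12}$.

Let $X'=\{(h,c-\delta)\mid(h,c)\in X,\ c>\delta\}$. A consumer who chose from $X$ a type with markup above $\delta$ chooses its discounted version from $X'$, with surplus at least $\delta$. A line $Z$ can take him from $X'$ only if it contains a kind that he values at least $\delta$. In that case he also buys from the repriced line $Z$ when it is alone on the market. Hence the expected demand of such consumers taken by $\nu$ is at most $R(\sigma)/\delta$. Therefore

$$L(X',\nu)\ge M-\delta-R(\sigma)/\delta.$$

Also $F(X',\nu)\le R(\nu)$. Applying (10) to $X'$, we obtain

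$$\frac M2\le V+88V^{1/6}+\frac{160V^{1/12}}M\le\frac{250V^{1/12}}M.$$

The theorem holds with $c_0=500^{-12}$. □

Theorem 3 is a qualitative statement. Its point is uniformity in the price step and in the size of the market, and we do not claim that the exponent is optimal.

## 5. EXAMPLES

In all three examples the companies are identical: $I_F=I_L$ and $f=g$.

**Example 1** (*randomization is necessary*). Place $m\ge3$ types and $m$ consumers on a cycle. Consumer $j$ admits all types, in the order $j,j+1,\dots$ modulo $m$. All incomes equal $1$, and all fixed costs equal $2$. Then $\rho=1$, $M=m-2$, and $\gamma=1-2/m$.

Let the leader offer a fixed line $X\ne\emptyset$. The consumers who choose $i$ from $X$ form an arc ending at $i$, of length $\ell$, say. A type inside this arc attracts no consumer from other arcs, so the follower's problem splits by arcs. If $\ell\ge3$, the noncooperative follower offers $i-1$, earns $\ell-3\ge0$, and leaves the leader one consumer of the arc. Thus no type of the leader earns more than its fixed cost.

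The optimal profit without randomization is therefore $0$, whereas Theorem 1 gives $V\ge(m-2)^2/(202m)$.

**Example 2** (*the exponent $1/3$ is best possible*). Let $K\ge3$ be an integer and $N=K^3$. There are $N$ ordinary types, each with fixed cost $N-1$, and a type $*$ with fixed cost $\binom N2-(N-1)$.

For each pair of ordinary types there is a consumer who admits these two types and $*$, ranks $*$ last, and brings income $1$. One further consumer admits exactly the ordinary types and brings income $2K^2$. The remaining preferences are arbitrary, and $\rho=1$.

We have $M(\{*\})=N-1$. A line with $k\ge1$ ordinary types has monopoly profit $2K^2-\binom k2$ if it omits $*$. If it contains $*$, the profit is $2K^2-(k-1)(N-1)\le2K^2-\binom k2$. Hence $M=N-1$ and $\gamma=2/N$.

Take any lottery $\mu$. Let $s$ be the probability of the line $\{*\}$, and let $k$ be the random number of ordinary types in the leader's line $X$. For every $Z$,

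$$L(\mu,Z)\le\mathbf E\,M(X)\le sN+2K^2-\mathbf E\binom k2. \tag{19}$$

Let $Z\in O(\mu)$. There are three cases.

If $Z$ contains an ordinary type, then (3) gives $L(\mu,Z)\le2K^2$.

If $Z=\{*\}$, then $0\le F(\mu,Z)\le N-1-s\binom N2$. So $s\le2/N$, and (19) gives $L(\mu,Z)\le2K^2+2$.

If $Z=\emptyset$, then $F(\mu,\{i\})\le0$ for every ordinary type $i$. For $i\notin X$ we have $F(X,\{i\})\ge-k$, because $i$ wins every pair whose other member is outside $X$. If $X=\{*\}$, this profit equals $2K^2$. For $i\in X$ it equals $-(N-1)$. Averaging over $i$ and $X$ gives $0\ge2K^2s-2\,\mathbf Ek$, that is, $\mathbf Ek\ge sK^2$. Since $\binom k2\ge(k^2-1)/4$, inequality (19) yields

$$L(\mu,\emptyset)\le sK^3-\frac{s^2K^4}4+2K^2+\frac14\le3K^2+\frac14.$$

Consequently,

$$V\le3K^2+\tfrac14\le3M\gamma^{1/3}.$$

Together with Theorem 1, this shows that for $\rho=1$ the worst-case share $V/M$ has order $\gamma^{1/3}$ as $\gamma\to0$.

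**Example 3** (*the order $1/\rho$ is best possible*). Let $\rho\ge4$. Types $1$ and $2$ each have fixed cost $3\rho/2$ and bring income $\rho$ per consumer. Type $*$ has no fixed cost and brings income $1$ per consumer. There are two consumers, with orders $*\succ1\succ2$ and $*\succ2\succ1$. The line $\{1\}$ is optimal for a monopolist, with $M=\rho/2$ and $\gamma=1/4$.

Take any $\mu$. If some line in $O(\mu)$ contains $*$, then (3) gives $V(\mu)\le2$. This includes the case $\emptyset\in O(\mu)$, since then $\{*\}\in O(\mu)$ as well. The line $\{1,2\}$ always makes a loss. It remains to consider an optimal reply $\{1\}$ or $\{2\}$.

The sum $L+F$ is the same for these two replies. Hence an optimal one leaves the leader at most

$$\tfrac12\big(L(\mu,\{1\})+L(\mu,\{2\})\big).$$

This average is $0$ for the leader's lines $\emptyset$, $\{1\}$, and $\{2\}$. It is negative for $\{1,2\}$ and at most $2$ for lines containing $*$. Thus $V\le2=4M/\rho$.

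Examples 2 and 3 establish the sharpness of (14) in each parameter separately. The best constants, the joint dependence on $\gamma$ and $\rho$, and the best exponent in Theorem 3 remain open.
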